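# Beyond the Copilot's Guarantee: Undecidability and Hardness for the Predictive Safety–Stability Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive safety–stability filter (PS²F) lets an external controller spend a multiple $a$ of the current stage cost on deviating from a nominal model predictive control (MPC) plan. It is known to be stabilising for $a<1$, and larger values are used for exploration. This paper shows that $a=1$ is also a computational boundary, already for linear plants with quadratic costs, polytopic constraints and standard terminal ingredients. First, for any rationals $1<a_1<a_2$, no algorithm separates the designs that are stable at $a_2$ from those that are not stable at $a_1$. This holds for one plant with 32 states, with only the constraint polytopes varying. Hence the limit of the stabilising range of $a$ cannot be computed within any constant factor. Second, the filter problem, which is convex for $a\le1$, is NP-hard for every rational $a>1$. This holds for one single-input plant with five states, with the polytopes and horizons varying, and the admissible input set can have exponentially many components in the horizon. Third, when the number of inputs may grow, the hardness persists even if the solver may raise $a$ to any larger constant.

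**Keywords:** Predictive safety–stability filter; Model predictive control; Stability margin; Undecidability; Computational complexity

## 1 Introduction

Learned policies and human operators can issue commands that violate constraints or prevent convergence. A predictive safety filter addresses the first risk by replacing each command with the nearest input that has a feasible continuation [1]. The second risk can be addressed by also bounding the cost of that continuation [2, 3], and the bound can be relaxed for a time to permit detours [4]. In these schemes the bound is fixed before the current input is chosen. For linear plants with convex costs and constraints, the online problem is therefore convex.

The PS²F of Yan, Tao, Su, Liu and Li [5] works differently. A nominal MPC, the *copilot*, first computes an optimal plan. The external controller, the *pilot*, may then use any plan that rejoins it after $M$ steps at an extra cost of at most $a\ell(x,u)$, where $u$ is the input being chosen. Safety is proved in [5] for all $a\ge0$, and asymptotic stability for $a<1$. Larger values give the pilot more freedom, and the exploration mode of [5] is demonstrated with $a=100$.

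Two improvements suggest themselves. The condition $a<1$ ignores the price of rejoining, so one would like to compute the true stabilising range of a given design. One would also like to evaluate the filter efficiently in the exploration mode. We show that the first is impossible, and that the second is impossible unless P = NP, even for linear–quadratic designs with polytopic constraints. Both obstructions are present at every rational $a>1$. We also give positive results that delimit them.

The closest earlier result on stability is that of Löfberg [9], who proved that global asymptotic stability of linear MPC is undecidable. It follows earlier work on piecewise affine and saturated systems [7, 8]. Such a result must involve MPC designs without a stability guarantee. Here the MPC has the standard guarantee and by itself reaches the origin in five steps. The undecidability arises only through the filter, the plant is fixed, and the conclusion covers approximation of the margin. We use Hooper's theorem [6] and the tape encoding of [7].

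On the complexity side, quadratic programming with one negative eigenvalue is NP-hard [10], and we use folding inequalities of the kind found in [11]. What is added is their exact realisation inside the PS²F of a fixed five-state plant. The multi-input result adapts the link between two-prover games and quadratic maximisation [12, 13].

Section 2 recalls the filter, Section 3 states the results, Section 4 gives two exact examples, and Section 5 concludes. Appendices A and B contain the proofs.

*Notation:* $|x|$ is the Euclidean norm, $|x|_\infty$ the maximum norm, and $|x|_P^2:=x^\top Px$. The all-ones vector is $\mathbf 1$. Vector inequalities and $y_+:=\max\{y,0\}$ are componentwise. Polytopes are bounded and are given by rational inequalities.

## 2 Preliminaries

### 2.1 System Description

Consider
$$x^+=Ax+Bu,\qquad x\in\mathbb X\subset\mathbb R^n,\qquad u\in\mathbb U\subset\mathbb R^m,$$
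with stage cost $\ell(x,u)=|x|_Q^2+|u|_R^2$, terminal cost $|x|_P^2$ and terminal set $\mathbb X_f$. A *design* consists of these data and horizons $1\le M\le N$, subject to the following assumption. In complexity statements the horizons are written in unary.

**Assumption 1.** All matrices are rational, and $Q,R,P\succ0$. The matrix $P$ solves the discrete-time algebraic Riccati equation. With $\Sigma:=R+B^\top PB$ and $K:=\Sigma^{-1}B^\top PA$, this means that
$$\ell(x,u)+|Ax+Bu|_P^2-|x|_P^2=|u+Kx|_\Sigma^2. \tag{1}$$
The sets $\mathbb X,\mathbb U,\mathbb X_f$ are polytopes with the origin in their interiors, and
$$\mathbb X_f\subseteq\mathbb X,\qquad -K\mathbb X_f\subseteq\mathbb U,\qquad (A-BK)\mathbb X_f\subseteq\mathbb X_f.$$

Every design meets the hypotheses of [5], with the dynamics read as a map into $\mathbb R^n$, as in the examples there.

### 2.2 The Copilot and the Filter

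From $z_0=x$, the nominal MPC minimises $\sum_{i<N}\ell(z_i,v_i)+|z_N|_P^2$ subject to the dynamics, $(z_i,v_i)\in\mathbb X\times\mathbb U$ for $i<N$, and $z_N\in\mathbb X_f$. Let $\mathcal X_N$ be its set of feasible states and $(z_i^*,v_i^*)$ its unique solution.

A *filter plan* is a trajectory $(x_i,u_i)$ from $x_0=x$ that satisfies the state and input constraints for $i<M$, together with
$$x_M=z_M^*,\qquad \sum_{i<M}\ell(x_i,u_i)-\sum_{i<M}\ell(z_i^*,v_i^*)\le a\,\ell(x,u_0). \tag{2}$$
The S²-set $\mathbb S^a(x)$ consists of the first inputs of all filter plans. The PS²F applies a point of $\mathbb S^a(x)$ nearest to the command $u_{\rm ext}$.

By (1), the nominal cost equals $|x|_P^2+\sum_{i<N}|v_i+Kz_i|_\Sigma^2$. Given $x_M=z_M^*$, the inequality in (2) is likewise equivalent to
$$\sum_{i<M}|u_i+Kx_i|_\Sigma^2-\sum_{i<M}|v_i^*+Kz_i^*|_\Sigma^2\le a\,\ell(x,u_0). \tag{3}$$

A command in $\mathbb S^a(x)$ passes unchanged. The possible closed-loop trajectories are therefore exactly the solutions of
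$$x^+\in Ax+B\,\mathbb S^a(x). \tag{4}$$
A design is *stable at $a$* if the origin is Lyapunov stable for (4) and every solution from $\mathcal X_N$ converges to it. Its *stability margin* is
$$\bar a:=\sup\{a\ge0:\ \text{the design is stable at }a\}.$$

We use three facts from [5, Proposition 4 and Theorems 1–2]. The sets $\mathbb S^a(x)$ increase with $a$. The set $\mathcal X_N$ is invariant under (4) for every $a\ge0$. Every design is stable at each $a<1$, so $\bar a\ge1$.

## 3 Main Results

### 3.1 The Stability Margin

We begin with what can be computed. A *loop* is an input sequence $\mathbf w=(w_0,\dots,w_{M-1})$ that steers the unconstrained plant from $0$ back to $0$. Let $E(\mathbf w)$ be the sum of its stage costs, and define
$$a_{\rm loc}:=\inf\bigl\{E(\mathbf w)/|w_0|_\Sigma^2:\ \mathbf w\text{ is a loop},\ w_0\ne0\bigr\}\in[1,\infty].$$
When finite, this is a generalised eigenvalue and the infimum is attained.

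**Proposition 1.** *Suppose that $B$ has full column rank. The origin is locally asymptotically stable for (4) if and only if $a<a_{\rm loc}$. Hence $1\le\bar a\le a_{\rm loc}$.*

**Proposition 2.** *There is an algorithm that, given a design with $B$ of full column rank and a rational $a\ge0$, halts if and only if the design is stable at $a$. For such designs, $\bar a$ is the limit of a computable nondecreasing sequence.*

The guarantee $a<1$ can thus be extended by computation towards the true margin. The first theorem shows that, in general, one cannot tell how much room is left.

**Theorem 1.** *There is a plant $(A,B)$ with $n=32$, $m=7$ and $B$ of full column rank that has the following property. Fix rationals $1<a_1<a_2$. There are weights $Q,R$, depending only on $a_1$ and $a_2$, such that no algorithm, given a design with these $A,B,Q,R$ and with $M=4$, $N=5$, $\mathbb U=[-1,1]^7$, distinguishes the following cases:*

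*(a) The design is stable at $a_2$.*

*(b) At $a=a_1$, some initial state in $\mathcal X_N$ and a constant command give $|x(k)|\ge1$ for all $k$.*

*This remains true under the promise that one of the two cases holds, that $a_{\rm loc}>a_2$, and that the nominal MPC alone steers every state of $\mathcal X_N$ to the origin in five steps.*

**Remark 1.** Case (a) gives $\bar a\ge a_2$, and case (b) gives $\bar a\le a_1$. Hence stability is undecidable at each fixed rational $a>1$. Taking $a_2>C^2a_1$ shows that no algorithm approximates $\bar a$ within a given factor $C$. The proof also applies to any schedule $a(k)$ with values in $[a_1,a_2]$, so it limits extensions of [5, Theorem 2(b)] in the same way.

**Remark 2.** Fix a rational $a>1$. No total computable function of the design bounds, for all designs stable at $a$, the time needed to reach $|x|<1$. Otherwise, take $a_1=a$ and check whether some trajectory outlasts the bound. This check is decidable [16] and would distinguish (a) from (b).

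### 3.2 Evaluating the Filter

For $1<a_1<a_2$, call an input an *$(a_1,a_2)$-solution* if it lies in $\mathbb S^{a_2}(x)$ and is at least as close to $u_{\rm ext}$ as every point of $\mathbb S^{a_1}(x)$. Part (b) below uses the gridding idea of [14].

**Proposition 3.** *Let $x\in\mathcal X_N$.*

*(a) If $a\le1$, the filter problem is a convex programme and $\mathbb S^a(x)$ is convex.*

*(b) If $x\ne0$ and $1<a_1<a_2$, an $(a_1,a_2)$-solution is obtained from at most $(1+3/\sqrt\varepsilon)^m(1+\log_2\rho)$ convex programmes, where*
$$\varepsilon=\frac{a_2-a_1}{a_2-1},\qquad \rho=\frac{\max_{u\in\mathbb U}\ell(x,u)}{\ell(x,0)}.$$

Part (b) needs a gap between the two parameters, and its cost is exponential in $m$. The next two theorems show that the problem is hard without the gap, and also hard with the gap when $m$ grows.

**Theorem 2.** *There are a plant with $n=5$ and $m=1$, and a state $x^\circ$, with the following property. For every rational $a>1$ there are weights $Q,R$, depending only on $a$, such that the following hold for designs with this plant, these weights and $\mathbb U=[-1,1]$.*

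*(a) For each $d\ge2$ there is a design with $M=2d+6$ and $O(d)$ inequalities for which*
$$\mathbb S^a(x^\circ)\cap[\tfrac14,1]=\{\,i2^{-d}:\ i\in\mathbb Z,\ 2^{d-2}\le i<2^d\,\}.$$
*In particular, the S²-set has at least $3\cdot2^{d-2}$ connected components.*

*(b) Given a design with $x^\circ\in\mathcal X_N$, it is NP-hard to distinguish whether the filtered input at $x^\circ$ for $u_{\rm ext}=1$ is less than $1/4$ or at least $3/4$.*

**Theorem 3.** *Fix rationals $1<a_1<a_2$. If the dimensions $n$ and $m$ are part of the instance, computing an $(a_1,a_2)$-solution is NP-hard, even with $M=2$ and $N=4$.*

**Remark 3.** With inactive constraints and one input, the description in [5, Proposition 7] reduces to at most one scalar quadratic inequality, so the S²-set has at most two components. Theorem 2(a) shows how far this changes when state constraints are active.

**Remark 4.** Testing whether a given command lies in $\mathbb S^a(x)$ is a convex quadratic programme for every $a$, because the right side of (2) is then fixed. The hardness concerns the least correction of a rejected command. These are worst-case results with purpose-built polytopes, and they leave the safety guarantee of [5] intact.

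## 4 Case Studies

Both examples are exact instances of the constructions in Appendix B.

### 4.1 Case Study 1: Local and Global Margins

Take the design (7)–(9) with $\psi\equiv\mathbf 1$, $\Lambda=4$ and $G=38907$. Then $a_{\rm loc}=(G+93)/39=1000$.

The state with $h=\bar h=1$, $y=\bar y=\mathbf 1$ and $e_1=e_2=e_3=0$ is an equilibrium under $u=(1,\mathbf 1)$. Its stage cost is $G+93$, which equals the excess cost in (11). The pilot can therefore hold this state for ever at $a=1$. So $\bar a=1$, although local analysis permits every $a<1000$.

### 4.2 Case Study 2: The Filter as a Quantiser

Take $a=100$, the exploration value used in [5]. The construction for Theorem 2, with $\epsilon=1/2$, gives
$$x^+=(u,\ x_1,\ x_2,\ x_4/2,\ x_5/4),\qquad Q=\operatorname{diag}\bigl(\tfrac{59}{3}I_3,\ \tfrac{3}{640}I_2\bigr),\qquad R=1,$$
where subscripts denote components. Use the polytopes of Theorem 2(a) with $M=26$. At $x^\circ=(0,0,0,1,1)$, the filter rounds every command in $[1/4,1]$ to the nearest of the 768 values $256/1024,\dots,1023/1024$.

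## 5 Conclusions

For linear–quadratic designs with polytopic constraints, the PS²F is convex and stabilising when $a<1$. At every rational $a>1$, evaluating it is NP-hard and its stability is undecidable, in each case for a fixed plant. When $B$ has full column rank, the stability margin can be approached from below, but it cannot be computed within any constant factor. We leave open whether stability is decidable at $a=1$, and whether it is decidable for single-input plants.

## Appendix A: Proof of Propositions

**Proof of Proposition 1.** On $\mathbb X_f$ the nominal solution is $v_i^*=-Kz_i^*$. Every filter plan is then the nominal plan plus a loop $\mathbf w$, and by (1) the left side of (3) equals $E(\mathbf w)$. If $a<a_{\rm loc}$, then (1) and (3) give
$$|x^+|_P^2-|x|_P^2=|w_0|_\Sigma^2-\ell(x,u_0)\le-(1-a/a_{\rm loc})\,\ell(x,u_0). \tag{5}$$
This proves local asymptotic stability.

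Now let $a\ge a_{\rm loc}$, and let $\mathbf w$ attain $a_{\rm loc}$. Since $Bw_0\ne0$ and $|(A-BK)x|_P\le|x|_P$, there is $t=O(|x|)$ with
$$|(A-BK)x+tBw_0|_P=|x|_P.$$
For $u_0=-Kx+tw_0$, identity (1) gives $\ell(x,u_0)=t^2|w_0|_\Sigma^2$. Hence $E(t\mathbf w)=a_{\rm loc}\ell(x,u_0)$, and (3) holds. For small $x$, the nominal plan plus $t\mathbf w$ also satisfies the constraints. Repeating this choice keeps $|x(k)|_P$ constant, so the origin is not attractive. ∎

**Proof of Proposition 2.** The condition $a<a_{\rm loc}$ is a first-order statement over the reals, so it is decidable [16]. If it fails, run for ever.

Otherwise, compute a rational $\gamma>0$ with $\Omega:=\{x:|x|_P^2<\gamma\}\subseteq\mathbb X_f$. For $T=1,2,\dots$, decide whether every solution of (4) from $\mathcal X_N$ meets $\Omega$ within $T$ steps. This is again a first-order statement. Halt when it holds.

If the algorithm halts, (5) gives stability. Conversely, suppose that every test fails. The solution of a strictly convex parametric quadratic programme is continuous on its set of feasible parameters [15]. Hence (4) has a closed graph on $\mathcal X_N$. A diagonal subsequence of the increasingly long trajectories in the compact set $\mathcal X_N\setminus\Omega$ converges to an infinite trajectory in that set. The design is therefore not stable.

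Running the algorithm for all rational $a$ in parallel gives the nondecreasing sequence. ∎

**Proof of Proposition 3.** Put $L^*:=\sum_{i<M}\ell(z_i^*,v_i^*)$. The inequality in (2) reads
$$\sum_{i=1}^{M-1}\ell(x_i,u_i)-L^*\le(a-1)\,\ell(x,u_0). \tag{6}$$
This constraint is convex for $a\le1$, which proves (a).

For (b), let $r_j^2=2^j\ell(x,0)$ for integers $0\le j\le\log_2\rho$. By a volume argument, the ball $\{|u|_R\le\sqrt2\,r_j\}$ has a $\sqrt\varepsilon\,r_j$-net in the norm $|\cdot|_R$ with at most $(1+3/\sqrt\varepsilon)^m$ points. For each net point $\hat u$, replace the right side of (6) by
$$(a_2-1)\bigl(\ell(x,u_0)-|u_0-\hat u|_R^2\bigr).$$
This is affine in $u_0$, so the resulting filter problem is convex. Its feasible plans are filter plans at $a_2$.

Any filter plan at $a_1$ has $r_j^2\le\ell(x,u_0)<2r_j^2$ for some $j$. Some net point then satisfies $|u_0-\hat u|_R^2\le\varepsilon\ell(x,u_0)$. Since $(a_2-1)(1-\varepsilon)=a_1-1$, the plan is feasible for that programme. The best of the optimisers is thus an $(a_1,a_2)$-solution. ∎

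## Appendix B: Proof of Theorems

In each construction $A$ is Schur stable, and we define $|x|_P^2$ as the total cost of the zero-input response from $x$. The left side of (1) will be independent of $x$. This gives $B^\top PA=0$, so $P$ is the Riccati solution and $K=0$.

### B.1 Undecidability

Let $\psi:\mathbb R^6\to\mathbb R^6$ have $\psi_1\equiv1$, and let each other component be a maximum of finitely many rational affine functions. A *run* of $\psi$ is an infinite sequence $\zeta(k)\in[0,1]^6$ with
$$\zeta(k+1)=\psi(\zeta(k))_+,\qquad \zeta_3(k)\le\zeta_2(k)\qquad(k\ge0).$$

**Lemma 1.** *It is undecidable whether a given $\psi$ has a run.*

*Proof.* Hooper [6] proved that it is undecidable whether a Turing machine has an *immortal configuration*. This is a configuration, with arbitrary bi-infinite tape contents, from which the machine never halts. We first encode this problem in the manner of [7].

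Number the tape symbols $1,\dots,S$. Put $b=2S+2$ and $I_s=[2s/b,(2s+1)/b]$. Popping $s$ is the map $r\mapsto br-2s$ from $I_s$ onto $[0,1]$, and pushing $s$ is its inverse. Encode a half-tape $s_1s_2\dots$ by $\sum_i2s_ib^{-i}$, with the scanned symbol at the start of the right half. Encode the control states by distinct rationals $q\in[0,1]$.

Let $D_j\subset[0,1]^3$ be the boxes $\{q\}\times I_s\times I_{s'}$ on which the machine does not halt, and let $D=\bigcup_jD_j$. We may assume that $D\neq\emptyset$. The boxes are disjoint. On $D_j$, one step of the machine is a rational affine map $f_j$ into $[0,1]^3$, and these maps define $f$ on $D$.

An immortal configuration gives an orbit of $f$ that stays in $D$. Conversely, associate with each $r\in[0,1]$ the finite or infinite string obtained by popping for as long as possible. Along an orbit in $D$, both strings remain nonempty and evolve as the machine's half-tapes. Padding the initial strings arbitrarily gives an immortal configuration.

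Next we express $f$ and membership of $D$ through convex functions. Write $D_j=\{\xi:g_{jl}(\xi)\le0\text{ for all }l\}$ with $g_{jl}$ affine. Let $c_j$ be the centre of $D_j$, and put $\lambda_j(\xi)=2c_j^\top\xi-|c_j|^2$. On $D_j$, for $i\ne j$, the difference
$$\lambda_j-\lambda_i=|\xi-c_i|^2-|\xi-c_j|^2$$
has a computable positive lower bound. Define
$$\varphi_2=\max_jC\lambda_j,\qquad \varphi_3=\max_{j,l}(C\lambda_j+g_{jl}),\qquad \varphi_{3+i}=\max_j(C\lambda_j+f_{j,i})\quad(i=1,2,3).$$
For a large enough computable $C$, on $D$ we have $\varphi_3\le\varphi_2$, and $\varphi_{3+i}-\varphi_2$ is the $i$th component of $f$. Conversely, if $\varphi_3(\xi)\le\varphi_2(\xi)$ at any $\xi\in\mathbb R^3$, then $\xi\in D_j$ for an index $j$ that attains $\varphi_2(\xi)$.

Choose a rational $\gamma>0$ with $|\varphi_i|\le\gamma/4$ on $[0,1]^3$ for all $i$. Put $\xi(y)=\gamma(y_4-y_2,\,y_5-y_2,\,y_6-y_2)$ and
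$$\psi_i(y)=\tfrac12+\varphi_i(\xi(y))/\gamma\quad(i=2,4,5,6),\qquad \psi_3(y)=\max\{\tfrac14,\ \tfrac12+\varphi_3(\xi(y))/\gamma\}.$$
An orbit $\xi_k\in D$ gives the run with $\zeta_1(k)=1$ and $\zeta_i(k)=\frac12+\varphi_i(\xi_k)/\gamma$ for $i\ge2$.

Conversely, a run has $\zeta_2(k+1)\ge\zeta_3(k+1)\ge\frac14$. Neither of these components is clipped, so $\varphi_3\le\varphi_2$ at $\xi(\zeta(k))$, and this point lies in $D$. Then no component is clipped, and $\xi(\zeta(k+1))=f(\xi(\zeta(k)))$. This is an orbit in $D$. ∎

**Proof of Theorem 1.** The copilot's first move will compute one step of $\psi$, and the terminal equality will force the filter to copy that step. The pilot will control only a scalar $h$, which keeps the computation going while it equals 1.

*Step 1: the design.* The state is $x=(h,\bar h,y,\bar y,e_1,e_2,e_3)$ and the input is $u=(\nu,\eta)$. Here $h,\bar h,\nu$ are scalars, and the other blocks lie in $\mathbb R^6$. The dynamics are
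$$h^+=\nu,\quad \bar h^+=h,\quad y^+=\eta,\quad \bar y^+=y,\quad e_1^+=y-\bar h\mathbf 1,\quad e_2^+=e_1,\quad e_3^+=e_2, \tag{7}$$
so $A^5=0$. Put $G=\max\{93/(a_1-1),\,78a_2\}$ and
$$\ell(x,u)=|x|^2+|u|^2+3|y+\bar h\mathbf 1|^2+Gy_1^2. \tag{8}$$

Apply $u$ once and zero afterwards. The terms of the total cost that involve $u$ are
$$3\nu^2+3|\eta|^2+G\eta_1^2+3|\eta+h\mathbf 1|^2+3|\eta-h\mathbf 1|^2+6|\nu\mathbf 1|^2.$$
The cross terms cancel. Hence (1) holds with $K=0$ and
$$|u|_\Sigma^2=39\nu^2+9|\eta|^2+G\eta_1^2.$$

Given $\psi$, set $\Psi(y,h):=\psi(y)-\Lambda(1-h)\mathbf 1$. Choose a rational $\Lambda\ge4$ such that $\Psi(y,h)<0$ whenever $|y|_\infty\le1$ and $h\le\frac12$. Define $\mathbb X$ by the box constraints $|(h,\bar h,y,\bar y)|_\infty\le1$ and $|e_j|_\infty\le2$, together with
$$y\ge\Psi(\bar y,\bar h),\qquad h\le\tfrac12(1+y_1),\qquad h\le1+\tfrac14(y_2-y_3). \tag{9}$$
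This is a polytope with the origin in its interior. With $\mathbb X_f=\{x:A^ix\in\mathbb X,\ 0\le i\le4\}$, Assumption 1 holds. The box constraints are preserved by every input in $\mathbb U$. Within the box, the last two inequalities of (9) hold whenever $h=0$.

*Step 2: the copilot.* Let $x\in\mathbb X$. The first input of any feasible nominal plan satisfies $\Psi(y,h)\le\eta\le\mathbf 1$. Conversely, if $\Psi(y,h)\le\mathbf 1$, consider
$$v_0^*=(0,\Psi(y,h)_+),\qquad v_i^*=0\quad(i\ge1).$$
Its predicted states have $h=0$ from step 1 onwards. The first inequality of (9) holds at step 1 by construction, and at later steps because $\bar h=0$ and $y=0$. Also $z_5^*=0$, so the plan is feasible. It is optimal because $K=0$ and $\Sigma$ is diagonal.

After one step of the nominal closed loop we have $h=0$, and the nominal input is zero from then on. This closed loop reaches the origin in five steps.

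*Step 3: the filter.* Write $u_i=(\nu(i),\eta(i))$. By (7),
$$x_4=\bigl(\nu(3),\ \nu(2),\ \eta(3),\ \eta(2),\ \eta(2)-\nu(1)\mathbf 1,\ \eta(1)-\nu(0)\mathbf 1,\ \eta(0)-h\mathbf 1\bigr).$$
Hence $x_4=z_4^*$ holds exactly when, for some scalar $\nu$,
$$u_0=(\nu,\Psi(y,h)_+),\qquad u_1=(0,\nu\mathbf 1),\qquad u_2=u_3=0. \tag{10}$$
For this plan, (3) becomes
$$(G+93)\,\nu^2\le a\,\ell(x,u_0). \tag{11}$$
The same calculation for loops gives $a_{\rm loc}=(G+93)/39>2a_2$.

*Step 4: a run gives case (b).* Let $\zeta$ be a run. Consider a state with
$$h=\bar h=1,\qquad \bar y=\zeta(k),\qquad y=\zeta(k+1),\qquad |e_j|_\infty\le2.$$
It satisfies (9), and $\Psi(y,1)_+=\zeta(k+2)\le\mathbf 1$. It therefore lies in $\mathcal X_N$.

Take $\nu=1$ in (10). The predicted values of $(h,\bar h,y,\bar y)$ at steps 1, 2 and 3 are
$$(1,1,\zeta(k+2),\zeta(k+1)),\qquad (0,1,\mathbf 1,\zeta(k+2)),\qquad (0,0,0,\mathbf 1).$$
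All three satisfy (9). For the second, use $\psi(\zeta(k+2))\le\zeta(k+3)\le\mathbf 1$. Since $y_1=1$, we have $\ell(x,u_0)\ge G$, so (11) holds for every $a\ge a_1$.

All admissible inputs have the same $\eta$. The constant command $u_{\rm ext}=(1,0)$ is therefore filtered to the input with $\nu=1$. The successor has the same form with $k+1$ in place of $k$. Thus $h=1$ for ever.

*Step 5: no run gives case (a).* Take any closed-loop trajectory with $a\le a_2$. If $h(k)=1$ for all $k$, then (9) and (10) make $(y(k))_{k\ge1}$ a run. Hence $h(k_0)<1$ for some $k_0$.

By (10), $y_1^+=(1-\Lambda(1-h))_+\le(4h-3)_+$. The second inequality of (9) then gives
$$h^+\le\max\{\tfrac12,\ 2h-1\}.$$
From time $k_0$, the gap $1-h$ at least doubles at each step until $h\le\frac12$. After that, $h\le\frac12$ persists.

In this region $\Psi(y,h)<0$, so $\eta=0$. By (1) and (11),
$$|x^+|_P^2-|x|_P^2=39\nu^2-\ell(x,u)\le-\tfrac12\ell(x,u).$$
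Hence $x(k)\to0$. Small sublevel sets of $|x|_P^2$ lie in $\{h\le\frac12\}$, so the origin is also Lyapunov stable.

The design is computable from $\psi$. An algorithm that distinguished (a) from (b) would contradict Lemma 1. ∎

### B.2 Hardness

Both remaining proofs use a register of the last $r$ inputs and a two-state clock. The state is $x=(p_1,\dots,p_r,\tau_1,\tau_2)$, with
$$p_1^+=u,\qquad p_{j+1}^+=p_j,\qquad \tau_1^+=\tau_1/2,\qquad \tau_2^+=\tau_2/4.$$
For rational $R,S\succ0$ and $q>0$, put
$$\ell(x,u)=|u|_R^2+\sum_j|p_j|_S^2+q(\tau_1^2+\tau_2^2),\qquad \mathbb U=[-1,1]^m,\qquad x^\circ=(0,\dots,0,1,1).$$
Then (1) holds with $K=0$ and $\Sigma=R+rS$.

**Lemma 2.** *Let $M>r$. Let $\Pi\subseteq\mathbb U^{M-r}$ be nonempty and defined by rational affine inequalities, each confined to at most $r$ consecutive inputs. Put $J(\mathbf u)=\sum_i|u_i|_\Sigma^2$ and $N=M+2$. In polynomial time one can construct $\mathbb X$ and $\mathbb X_f$ that give a design with $x^\circ\in\mathcal X_N$ and, for every $a\ge0$,*
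$$\mathbb S^a(x^\circ)=\bigl\{u_0:\ \mathbf u\in\Pi,\ \ J(\mathbf u)-\min_\Pi J\le a(|u_0|_R^2+2q)\bigr\}. \tag{12}$$
*The set $\mathbb X$ is a cube cut by one inequality for each inequality of $\Pi$.*

*Proof.* An inequality whose last input is $u_{k-1}$ has the form $g(p)\le0$, where $p$ is the register at step $k$ and $1\le k\le M-r$. For each such inequality, cut the cube $|x|_\infty\le1$ by
$$g(p)\le\Lambda_g\,(4^{-k}-2^{1-k}\tau_1+\tau_2),\qquad \Lambda_g:=4^{k+1}\Bigl(1+\max_{|p|_\infty\le1}|g(p)|\Bigr).$$
This defines $\mathbb X$. At step $i$ from $x^\circ$, the bracket multiplying $\Lambda_g$ equals $(2^{-k}-2^{-i})^2$. This is zero for $i=k$ and at least $4^{-k-1}$ otherwise. The cut therefore imposes $g\le0$ at step $k$ and is redundant at all other steps.

Let $\mathbb X_f=\{|p|_\infty\le1,\ |\tau_1|\le2^{-N},\ |\tau_2|\le4^{-N}\}$. This set is invariant under $A$. Since $k\le N-3$, the bracket is at least $4^{-k}(1-\frac14-\frac1{64})\ge4^{-k-1}$ on it. Hence $\mathbb X_f\subseteq\mathbb X$, and Assumption 1 holds.

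From $x^\circ$, a sequence in $\mathbb U^N$ is feasible exactly when its first $M-r$ inputs lie in $\Pi$. The nominal plan is thus the minimiser of $J$ followed by zeros. The terminal equality of the filter says that $u_{M-r}=\dots=u_{M-1}=0$. Now (3) gives (12). ∎

**Proof of Theorem 2.** Take $r=3$, $m=1$ and $R=1$. Choose a rational $\epsilon\in(0,\frac12]$ with $1+\frac83\epsilon^2<a$, and put
$$c=\frac{a}{1+\frac83\epsilon^2},\qquad S=\frac{c-1}{3},\qquad q=\frac{c\,\epsilon^2}{32a}.$$
Then $\Sigma=c$.

*Step 1: folding.* For positive rationals $\alpha=(\alpha_1,\dots,\alpha_d)$, put $s_j=\sum_{l>j}\alpha_l$. Call $\alpha$ *separated* if $s_0\le1$ and $\alpha_j>s_j$ for all $j\ge1$. Let $Z(\alpha)$ be its set of subset sums. For separated $\alpha$, consider
$$t_j\le t_{j-1},\qquad t_j\le s_{j-1}-t_{j-1}\quad(1\le j\le d),\qquad t_d=0. \tag{13}$$
These conditions imply $0\le t_j\le t_0\le1$ and
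$$\Delta:=\frac43\sum_{j=1}^d4^{-j}(t_{j-1}-t_j)(s_{j-1}-t_{j-1}-t_j)\ge0.$$
Moreover, $\Delta=0$ exactly when $t_j=\min\{t_{j-1},\,s_{j-1}-t_{j-1}\}$ for every $j$.

Let $Z_j$ be the set of subset sums of $\alpha_{j+1},\dots,\alpha_d$. Then $Z_{j-1}=Z_j\cup(s_{j-1}-Z_j)$ and $Z_j\subseteq[0,s_{j-1}/2]$. Hence $t\in Z_{j-1}$ if and only if $\min\{t,s_{j-1}-t\}\in Z_j$. Since $Z_d=\{0\}$, it follows that (13) has a solution with $\Delta=0$ and a given $t_0$ if and only if $t_0\in Z(\alpha)$.

Put $\mu_j=(4s_{j-1}-s_j)/6$. Expanding $\Delta$ and using $t_d=0$ gives
$$\sum_{j=1}^d4^{-j}\bigl[(t_j-\mu_j)^2-\mu_j^2\bigr]=\Delta+\tfrac13(t_0^2-s_0t_0). \tag{14}$$

*Step 2: two interleaved chains.* Let $\alpha,\alpha'$ be separated sequences of length $d$, and mark the quantities for $\alpha'$ by primes. Put $\lambda=\frac14+\frac16(s_0+s_0')$ and $M=2d+6$. Let $\Pi\subseteq[-1,1]^{2d+3}$ consist of the sequences
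$$u_0=t,\qquad u_1=\epsilon z,\qquad u_2=\epsilon(t+\lambda),$$
$$u_{2j+1}=\epsilon2^{-j}(t_j-\mu_j),\qquad u_{2j+2}=\epsilon2^{-j}(t_j'-\mu_j')\qquad(1\le j\le d),$$
where $z\ge t-\frac14$ and both chains satisfy (13) with $t_0=t_0'=t$.

In the constraints with $j=1$, read $t$ from $u_2$. Every constraint is then confined to three consecutive inputs, as Lemma 2 requires. The bounds $|u_i|\le1$ follow from the other conditions whenever $|z|\le1$.

By (14), for a constant $J_0$,
$$J-J_0=c\,t^2+c\,\epsilon^2\bigl(z^2+\tfrac53t^2+\tfrac12t+\Delta+\Delta'\bigr).$$
The right side is nonnegative, and it vanishes when $t$, $z$ and both chains are zero. Thus $\Pi\neq\emptyset$ and $J_0=\min_\Pi J$. By the choice of $c$ and $q$,
$$J-J_0=a(t^2+2q)+c\,\epsilon^2\bigl[z^2-(t-\tfrac14)^2+\Delta+\Delta'\bigr].$$

The inequality in (12) holds exactly when the last bracket is nonpositive. For $t\ge\frac14$, this means $z=t-\frac14$ and $\Delta=\Delta'=0$. By Step 1,
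$$0\in\mathbb S^a(x^\circ)\subseteq[0,1],\qquad \mathbb S^a(x^\circ)\cap[\tfrac14,1]=Z(\alpha)\cap Z(\alpha')\cap[\tfrac14,1]. \tag{15}$$

*Step 3: the two claims.* Taking $\alpha_j=\alpha_j'=2^{-j}$ proves (a).

For (b), we reduce from the NP-complete Subset Sum problem: given positive integers $w_2,\dots,w_d$ and $T$, decide whether some subset of the $w_j$ sums to $T$. Put $w_1=-T$ and
$$\alpha_1=\tfrac34,\qquad \alpha_j=4^{-j}\ \ (j\ge2),\qquad \alpha_j'=\alpha_j+\frac{4^{-d}\,w_j}{2\sum_l|w_l|}.$$
Distinct subsets of $\alpha$ have sums at least $4^{-d}$ apart, and $\alpha_j-s_j\ge4^{-d}$. The absolute values of the perturbations total $4^{-d}/2$, so both sequences are separated.

A common subset sum must therefore come from the same index set $I$ in both sequences, with $\sum_{j\in I}w_j=0$. A nonempty such $I$ contains the index 1. It exists exactly when the instance has a solution, and its common sum is at least $\frac34$.

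For $u_{\rm ext}=1$, the filter returns $\max\mathbb S^a(x^\circ)$. By (15), this is at least $\frac34$ if the instance has a solution, and less than $\frac14$ otherwise. All data have polynomial size. ∎

**Proof of Theorem 3.** A Label Cover instance consists of a bipartite graph $(V,\mathcal E)$ without isolated vertices, a finite label set, and a map $\pi_{vw}$ on labels for each edge $(v,w)$. A labelling satisfies the edge if $\pi_{vw}$ sends the label of $v$ to the label of $w$. By [17, 18], for every $\delta>0$ there is a label set for which it is NP-hard to distinguish fully satisfiable instances from those in which no labelling satisfies more than a fraction $\delta$ of the edges. Take
$$\delta=\frac{a_1-1}{4(a_2-1)}.$$

Let $u=(u_v)_{v\in V}$ have one coordinate for each vertex and label. Let $t(u)=\mathbf 1^\top u_{v_0}$ for a fixed vertex $v_0$. Define $\Pi$ by
$$u\ge0,\qquad \mathbf 1^\top u_v=t(u)\le1\quad(v\in V),\qquad u_{w,j}=\sum_{i:\,\pi_{vw}(i)=j}u_{v,i}\quad((v,w)\in\mathcal E).$$
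Apply Lemma 2 with $r=1$, $M=2$ and
$$|u|_R^2=\frac1{2|\mathcal E|}\sum_{(v,w)\in\mathcal E}\bigl(|u_v|^2+|u_w|^2\bigr),\qquad |u|_S^2=\frac{a_1-1}{2}\bigl(t(u)^2+|u|_R^2\bigr),\qquad q=\frac{a_1-1}{128a_2}.$$
Since $0\in\Pi$, formula (12) gives
$$\mathbb S^a(x^\circ)=\{u\in\Pi:\ |u|_S^2\le(a-1)|u|_R^2+2aq\}.$$
Take $u_{\rm ext}=\mathbf 1$. For $u\in\Pi$, we have $|u-\mathbf 1|^2=m-2|V|\,t(u)+|u|^2$.

Suppose that the instance is satisfiable. The indicator vector of a satisfying labelling has $t(u)=|u|_R=1$, so it lies in $\mathbb S^{a_1}(x^\circ)$. Its squared distance from $\mathbf 1$ is $m-|V|$. Every $(a_1,a_2)$-solution therefore has $t(u)\ge\frac12$.

Suppose instead that no labelling satisfies more than a fraction $\delta$ of the edges. Let $u\in\mathbb S^{a_2}(x^\circ)$ have $t=t(u)>0$, and label each vertex $v$ independently with distribution $u_v/t$. The edge $(v,w)$ is satisfied with probability $|u_w|^2/t^2$. Also $|u_w|\ge|u_v|$, because $u_w$ is obtained by merging nonnegative entries of $u_v$. Averaging over the edges gives $|u|_R^2\le\delta t^2$. Hence
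$$\frac{a_1-1}{2}\,t^2\le(a_2-1)\delta t^2+2a_2q=\frac{a_1-1}{4}\,t^2+\frac{a_1-1}{64},$$
so $t\le\frac14$. The value of $t$ at any $(a_1,a_2)$-solution thus distinguishes the two cases. ∎
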